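\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Dc}{\mathcal D}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{A Square-Root Barrier for Black-Box Denoisers in Single-Mask Snapshot Compressive Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many snapshot compressive imaging (SCI) cameras modulate $B$ frames of $n$ pixels with shifted copies of one mask, and many SCI decoders use the signal model only by calling a denoiser. We show that this combination has a limit that neither ingredient has alone. Let $R$ be the logarithm of the number of codewords of a bounded signal class. Consider any camera with $m$ binary mask elements in total, where $B$ exceeds a constant and $\sqrt{nm/B}\ge\ln(nB)$. We construct a random prior with $R=O(\sqrt{nm/B})$ on which every decoder making at most $\exp\sqrt{nm/B}$ black-box calls to exact projection or posterior-sampling denoisers has constant mean squared error. This holds without noise, for Bernoulli masks of any density up to $1/2$ and for all masks that satisfy a counting condition. For one mask of area $O(n)$ the barrier is $R\asymp n/\sqrt B$, whatever its trajectory. The barrier is attained. If the mask is Bernoulli$(1/2)$ and its shifts form a Sidon set, then GAP-net, with its actual unit-step projection and one mask-independent denoiser, converges linearly from any start to error $O(\sqrt B\,R/n)$, plus noise and mismatch terms. Exhaustive search on the same camera reaches $O(R/n)$, as does GAP-net with independent masks. In the worst case over signals of $r$ nats per voxel, this single-mask camera therefore supports order $r^{-2/3}$ frames with black-box denoisers, and at least order $r^{-1}$ frames with unrestricted decoding.
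\end{abstract}

\begin{IEEEkeywords}
Compressive imaging, snapshot, shifted mask, generalized alternating projection, plug-and-play, query complexity, convergence
\end{IEEEkeywords}

\section{Introduction}

A snapshot compressive imaging (SCI) system multiplies each of $B$ video frames or spectral bands by a binary pattern and records their sum on a sensor with $n$ pixels. A programmable modulator can supply $B$ independent patterns. A simpler encoder reuses one physical mask, which is translated during the exposure in video SCI~\cite{cacti} or combined with a disperser in spectral SCI~\cite{cassi}.

Many decoders alternate between enforcing the measurements and denoising. Plug-and-play (PnP) methods~\cite{pnp,pnpsci} work this way. So does GAP-net~\cite{gapnet}, which unfolds generalized alternating projection (GAP)~\cite{gap}, and whose analysis models each denoiser as a projection onto the signal model. Since such a denoiser does not depend on the mask, it can be reused across cameras.

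The basic question about these systems is how many frames one snapshot can carry, and whether a denoising iteration can recover all of them~\cite{jy}. In this paper we answer it, up to constants and in the worst case over signal classes, for denoiser-based decoding with a reused mask. With well-chosen shifts, one mask has the same recovery guarantee under exhaustive search as $B$ independent masks. But a decoder that sees the signal model only through a denoiser loses a factor $\sqrt B$ in the complexity it can handle, and GAP-net loses no more than that.

\subsection{Related work}

Jalali and Yuan~\cite{jy} introduced the compression-code framework for SCI. For independent Gaussian masks they bounded the error of exhaustive search over the codebook, and proved convergence of GAP with the projection step multiplied by $B$. Meng, Jalali and Yuan~\cite{gapnet} extended this analysis to GAP-net with generative denoisers, again with independent Gaussian masks and the enlarged step. They also reported an error in an earlier global convergence proof for PnP-GAP~\cite{pnpsci}. Zhao and Jalali~\cite{zj} treated binary masks that are independent, Markov within each frame, or Markov across frames at each pixel. A shifted mask fits none of these models, because it couples different pixels of different frames. Restricted isometry for spectral SCI with sparse signals was studied in~\cite{aa}. We know of no earlier lower bound for denoiser-based SCI decoders.

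Outside SCI, posterior sampling from a denoising oracle is known to be hard under computational assumptions~\cite{gupta,bh}, and query lower bounds are known for diffusion sampling~\cite{xp}. Metzler, Maleki and Baraniuk~\cite{damp} give a class that is determined by one exact real measurement but on which denoising-based message passing needs many. The gap found here is unconditional in the query model and concerns a recovery problem that is stable under noise. It is caused by the wiring of the camera.

Several of our tools are borrowed. The denoiser we use is the proximal map of a quadratic envelope in the sense of Carlsson~\cite{carlsson}, and resembles operators between hard and soft thresholding~\cite{lb}. We pass from codewords to their convex hull by Maurey's sampling argument~\cite{pisier}, as Oliveira~\cite{oliveira} did for restricted eigenvalues. Our fourth-moment estimate parallels rank bounds for design matrices~\cite{bdwy}. Sidon sets appear in optics as nonredundant arrays~\cite{golay}. Lemma~\ref{lem:poly} is a variant of known results on random polytopes~\cite{gh,lprt}.

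\subsection{Contributions of this work}

Let $R$ denote the logarithm of the size of a codebook with entries in $[-1,1]$.
\begin{itemize}
\item For every way of wiring $m$ binary mask elements to the voxels, black-box denoiser-based decoders need exponentially many calls on some priors with $R=O(\sqrt{nm/B})$ (Theorem~\ref{thm:lower}). We assume that $B$ exceeds a constant, that $\sqrt{nm/B}\ge\ln(nB)$, and that the mask is Bernoulli$(p)$ with $p\le1/2$ or meets a counting condition.
\item For every wiring and a Bernoulli$(1/2)$ mask, GAP-net with unit step and a relaxed projection denoiser converges globally, with high probability, to a neighborhood of the signal (Theorem~\ref{thm:upper}).
\item If each mask is shifted to $\Delta$ positions forming a Sidon set, the two bounds match. Over a wide range of $R$, the minimax error of denoiser-based decoding is of order $\sqrt\Delta\,R/n$, while exhaustive search achieves $O(R/n)$ (Corollary~\ref{cor:sharp}).
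\end{itemize}

\section{SCI with Shared Mask Elements}

\subsection{Forward model}

A signal $x\in\R^{nB}$ has entries $x_{jb}$, where $j\in[n]$ is a pixel and $b\in[B]$ is a frame. A \emph{wiring} is a surjection $\iota:[n]\times[B]\to[m]$ such that $\iota(j,\cdot)$ is injective for each $j$. Given a mask $M\in\{0,1\}^m$, the camera records
\begin{equation}
y=Hx^*+z,\qquad (Hx)_j=\sum_{b=1}^B M_{\iota(j,b)}\,x_{jb},
\end{equation}
where $z$ is noise. An element $i$, and each voxel wired to it, is \emph{open} if $M_i=1$ and \emph{closed} otherwise. If pixel $j$ has $k_j$ open voxels, then $HH^\top=\mathrm{diag}(k_j)$. We write $H^\dagger$ for the pseudoinverse of $H$, and $P=H^\dagger H$.

Write $j\sim i$ if $i=\iota(j,b)$ for some $b$. Two parameters describe how the elements are shared:
\begin{equation}
\Delta=\max_i\#\{j:j\sim i\},\qquad
\kappa=\frac1B\max_{j\sim i}\#\{(j',i'):j\sim i',\ j'\sim i,\ j'\sim i'\}.
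\end{equation}
They satisfy $1\le\kappa\le\Delta$.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|e\|_G^2=e^\top Ge$. The letter $C$ denotes absolute constants.

\subsection{Shifted masks}\label{sec:examples}

Let the pixels form a square in $\mathbb Z^2$. Take $B/\Delta$ separate masks and a set $\mathcal S\subset\mathbb Z^2$ of $\Delta$ shifts. Pixel $j$ sees the elements $j+s$, $s\in\mathcal S$, of each mask. The case $\Delta=1$ gives independent masks, with $\kappa=1$ and $m=nB$. The case $\Delta=B$ is a single-mask camera.

\emph{Sidon shifts.} Suppose that all nonzero differences of points of $\mathcal S$ are distinct. A standard example is
\begin{equation}\label{eq:sidon}
\mathcal S=\{(t,\ t^2\bmod \varpi):0\le t<\Delta\},\qquad \varpi\in[\Delta,3\Delta]\text{ an odd prime}.
\end{equation}
Two distinct pixels then share at most one element of each mask. Hence $\kappa B\le B+(\Delta-1)B/\Delta$, so $\kappa\le2$.

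\emph{Parabolic motion.} A single mask under constant acceleration has $\mathcal S=\{(t,\lfloor t^2/B\rfloor):0\le t<B\}$. A pair counted by $\kappa$ corresponds to times $t,\ t+\alpha,\ t+\beta,\ t+\alpha+\beta$, with $t$ fixed, such that the two outer shifts have the same sum as the two inner ones. Since $t^2+(t+\alpha+\beta)^2-(t+\alpha)^2-(t+\beta)^2=2\alpha\beta$, this forces $|\alpha\beta|<B$. Counting such pairs with $|\alpha|,|\beta|<B$ gives $\kappa\le8+4\ln B$.

\emph{Straight motion.} For $\mathcal S=\{(t,0):0\le t<B\}$, as in~\cite{cacti,cassi}, we use only $\kappa\le B$.

\section{GAP-net and Denoiser-Based Decoders}

As in~\cite{jy}, the signal model is a finite codebook $\Qc\subset[-1,1]^{nB}$. A Lipschitz generative model yields one by quantizing its latent variables, as in~\cite{gapnet}.

\subsection{GAP-net with a relaxed projection}

A stage of GAP-net computes
\begin{equation}\label{eq:gap}
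x^{(k+1)}=v^{(k)}+H^\dagger(y-Hv^{(k)}),\qquad v^{(k+1)}=D(x^{(k+1)}).
\end{equation}
Exact projection onto $\Qc$ is a poor choice of $D$. If $\Qc=\{x^*,q\}$, $z=0$ and $\|P(q-x^*)\|^2<\frac12\|q-x^*\|^2$, then $q$ is a fixed point. We instead let the denoiser return a mixture of codewords, and charge it for the variance of the mixture.

Define the matrix $\Omega$ by
\[
\|e\|_\Omega^2=\|e\|^2+\sum_j\Big(\sum_b e_{jb}\Big)^2\le(B+1)\|e\|^2 .
\]
For a probability vector $\lambda$ on $\Qc$, put $v_\lambda=\sum_q\lambda_qq$ and $V_\lambda=\sum_q\lambda_q\|q-v_\lambda\|_\Omega^2$. For $0<\theta<1/(B+1)$, the \emph{relaxed projection} is
\begin{equation}\label{eq:relaxed}
D_\theta(x)=v_\lambda,\qquad\lambda\text{ a minimizer of }F(\lambda)=\|x-v_\lambda\|^2+\theta V_\lambda .
\end{equation}
It does not involve the mask, and it fixes every codeword.

The form $N(e)=\|e\|^2-\theta\|e\|_\Omega^2$ is positive definite. Expanding $V_\lambda=\sum_q\lambda_q\|q\|_\Omega^2-\|v_\lambda\|_\Omega^2$ gives, for all $\lambda$ and $\lambda'$,
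\begin{equation}\label{eq:expand}
F(\lambda')-F(\lambda)=\theta\sum_q(\lambda'_q-\lambda_q)\|q-c_\lambda\|_\Omega^2+N(v_{\lambda'}-v_\lambda),
\qquad c_\lambda=v_\lambda+\theta^{-1}\Omega^{-1}(x-v_\lambda).
\end{equation}
Thus $\lambda$ is a minimizer if and only if it is supported on codewords that are $\Omega$-nearest to $c_\lambda$. All minimizers have the same mean, so $D_\theta$ is well defined.

\subsection{The black-box model}

Let $\mathcal Z$ be the space of signals with $\sum_bx_{jb}=0$ at every pixel. Fix $\Lambda\ge1$. A positive definite matrix $G$ is \emph{admissible} if its quadratic form, restricted to $\mathcal Z$, has condition number at most $\Lambda$. All positive multiples of $I$ and $\Omega$ are admissible.

Let $\pi$ be a prior with finite support $\Qc$. A \emph{denoiser-based decoder} knows the wiring, the mask and $y$. It may be randomized and may use unlimited memory and computation. It learns about $\pi$ only through adaptively chosen calls of three kinds:
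\begin{itemize}
\item[(a)] \emph{Projection.} Given $c\in\R^{nB}$ and an admissible $G$, return the $q\in\Qc$ minimizing $\|q-c\|_G$, with ties broken lexicographically.
\item[(b)] \emph{Gaussian denoising.} Given $c$ and an admissible $G$, return a random $q$ with probability proportional to $\pi(q)\exp(-\|q-c\|_G^2/2)$.
\item[(c)] \emph{Relaxed projection.} Given $x$ and $\theta$, return $D_\theta(x)$.
\end{itemize}
Call (a) is the idealized denoiser of~\cite{jy,gapnet}. Call (b) samples the exact denoising posterior at any noise level. An average of $T$ such samples approximates the minimum mean squared error denoiser with variance at most $1/T$ per entry. The model thus includes PnP-GAP, PnP-ADMM and diffusion samplers run with these denoisers.

The matrix $G$ may depend on the mask. Some bound on its conditioning is needed, since projection in the metric $H^\top H$ is exhaustive search.

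\section{Theoretical Analysis}

Put
\[
R_0=\sqrt{nm/B},
\]
and note that $R_0\le n$. Call a mask \emph{regular} if it satisfies one of the following conditions.
\begin{itemize}
\item[(R1)] For some $p\in[R_0/m,1/2]$, at most $2pm$ elements are open, and all but at most $40R_0$ pixels have at least $pB/2$ open and at least $pB/2$ closed voxels.
\item[(R2)] At most $10R_0$ elements are open, and at least a quarter of the voxels are closed.
\end{itemize}
For example, if $m\ge4n/B$, any mask that opens each pixel in between a quarter and three quarters of the frames satisfies (R1) with $p=1/2$, however it was designed.

\begin{theorem}[The barrier]\label{thm:lower}
For each $\Lambda\ge1$ there are constants $B_0$ and $C_1$ with the following property. For every wiring with $B\ge B_0$ and $R_0\ge\ln(nB)$, there is a random prior $\pi$, supported on at most $e^{C_1R_0}$ points of $[-1,1]^{nB}$, whose law does not depend on the mask. If $x^*\sim\pi$ and $y=Hx^*$, then for every regular mask and every denoiser-based decoder $\hat x$ making at most $e^{R_0}$ calls,
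\[
\frac1{nB}\E\|\hat x-x^*\|^2\ge\frac1{4000}.
\]
If instead the mask has i.i.d.\ Bernoulli$(p)$ entries, independent of $(\pi,x^*)$, with any $p\le1/2$, the same holds with $1/20000$ on the right.
\end{theorem}

By averaging, each decoder fails on some fixed prior.

The obstruction comes from the form of a back-projection. For $w\in\R^n$ and $u\in\R^m$ write
\[
(w\otimes u)_{jb}=w_j\,u_{\iota(j,b)},
\]
so that $H^\top w=w\otimes M$. For a half-open mask, what the measurements reveal about a random signal is essentially such a product, with entries of size $B^{-1/2}$. A vector of dimension $d$ with small entries of size $a$ lies in the convex hull of $e^{O(a^2d)}$ sign vectors chosen in advance. We can therefore imitate the two factors separately, at a total cost of $a_1^2n+a_2^2m$ nats with $a_1a_2\asymp B^{-1/2}$. The best split costs order $R_0$. The resulting \emph{decoy} codewords keep the denoiser from ever returning the true signal.

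\begin{theorem}[Recovery]\label{thm:upper}
Fix a wiring and a codebook $\Qc\subset[-1,1]^{nB}$ with $|\Qc|\le e^R$, where $R\ge1$. Let the mask have i.i.d.\ Bernoulli$(1/2)$ entries. With probability at least $1-e^{-R}$, the following hold for all $x^*$ and $z$, with $\delta^2=\min_{q\in\Qc}\|x^*-q\|^2/(nB)$.
\begin{itemize}
\item[(i)] Run \eqref{eq:gap} with $D=D_\theta$ and $\theta=1/(18B\lceil\sqrt{\Delta/\kappa}\,\rceil)$. For every $v^{(0)}$ and every $k$,
\[
\frac{\|v^{(k)}-x^*\|^2}{nB}\le C\Big(e^{-k/(289B)}\frac{\|v^{(0)}-x^*\|^2}{nB}+\frac{\sqrt{\kappa\Delta}\,R}{n}+B\delta^2+\frac{\|H^\dagger z\|^2}{n}\Big).
\]
\item[(ii)] Every minimizer $\hat q$ of $\|y-Hq\|$ over $\Qc$ satisfies
\[
\frac{\|\hat q-x^*\|^2}{nB}\le C\Big(\frac{\kappa R}{n}+B\delta^2+\frac{\|z\|^2}{nB}\Big).
\]
\end{itemize}
\end{theorem}

For a Bernoulli$(1/2)$ mask and $z=0$, define the minimax error
\[
\mathcal E(R,T)=\inf_{\hat x}\ \sup_\pi\ \frac1{nB}\E\|\hat x-x^*\|^2 .
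\]
The infimum is over denoiser-based decoders with at most $T$ calls. The supremum is over priors on at most $e^R$ points of $[-1,1]^{nB}$.

\begin{corollary}[Sharp rate]\label{cor:sharp}
Consider $B/\Delta$ masks with the Sidon shifts \eqref{eq:sidon}, and let $B\ge B_0$. There are constants $c_2,C_2>0$, depending only on $\Lambda$, such that if
\[
C_2\big(\Delta^{3/2}+\ln(nB)\big)\le R\le n/\sqrt\Delta
\qquad\text{and}\qquad
\lceil289B\ln n\rceil\le T\le e^{c_2R},
\]
then
\[
c_2\frac{\sqrt\Delta\,R}{n}\le\mathcal E(R,T)\le C\frac{\sqrt\Delta\,R}{n}.
\]
GAP-net attains the upper bound. Exhaustive search has error at most $CR/n$ on every such prior.
\end{corollary}

The proofs are given in Section~\ref{sec:proofs}. Table~\ref{tab} lists the consequences for the cameras of Section~\ref{sec:examples}. With $R=rnB$, the single-mask barrier $R\asymp n/\sqrt B$ reads $B\asymp r^{-2/3}$, whereas $R\asymp n$ reads $B\asymp r^{-1}$. A mask on a parabola moves only a few pixels per frame and comes within a factor of order $\sqrt{\ln B}$ of the barrier. For straight motion a stronger, information-theoretic limit applies (Remark~\ref{rem:straight}).

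\begin{table}[h]
\caption{Orders of magnitude for $\delta=0$, $z=0$ and a sensor of side at least $B$.}\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Camera & GAP-net error bound & Exhaustive search error bound & Barrier $R_0$\\
\midrule
Independent masks & $R/n$ & $R/n$ & $n$\\
One mask, Sidon shifts & $\sqrt B\,R/n$ & $R/n$ & $n/\sqrt B$\\
One mask, parabolic motion & $\sqrt{B\ln B}\,R/n$ & $(\ln B)R/n$ & $n/\sqrt B$\\
One mask, straight motion & $BR/n$ & $BR/n$ & $n/\sqrt B$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Two lemmas for the lower bound}

\begin{lemma}\label{lem:poly}
Let $d\ge1$, $t\ge1$ and $0<\eta\le1$, with either $\eta=1$ or $d\ge27t/\eta^2$. There is a set of at most $4d^2e^{9t/\eta}$ vectors in $\{0,\pm1\}^d$, each with at most $2\eta d$ nonzero entries, whose convex hull contains every $v$ with $\|v\|_\infty\le1/2$ and $\|v\|^2\le t$.
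\end{lemma}

\begin{proof}
Let $\mu$ give mass $\eta/2$ to each of $\pm1$ and mass $1-\eta$ to $0$. For $v$ as in the statement, let $\mathbb P_v$ be the product measure with marginals $(1-|v_i|)\mu+|v_i|\delta_{\mathrm{sign}\,v_i}$. Under $\mathbb P_v$, the coordinate $\xi_i$ has mean $v_i$ and variance at least $\eta/2$, and $|\xi_i-v_i|\le3/2$.

Fix $\phi\ne0$ and put $S=\ip{\phi,\xi-v}$. The preceding bounds give $\E_vS^4\le\frac9{2\eta}(\E_vS^2)^2$. By H\"older's inequality, $(\E_v|S|)^2\ge\frac{2\eta}9\E_vS^2$. Since $\E_vS_+=\frac12\E_v|S|$, Cauchy--Schwarz gives $\mathbb P_v(S\ge0)\ge\eta/18$. Moreover,
\[
\E_0\Big(\frac{d\mathbb P_v}{d\mathbb P_0}\Big)^2=\prod_i\big(1+v_i^2(2/\eta-1)\big)\le e^{2t/\eta}.
\]
Another application of Cauchy--Schwarz yields
\[
\mathbb P_0(S\ge0)\ge(\eta/18)^2e^{-2t/\eta}\ge2e^{-9t/\eta}.
\]
Call $\xi$ sparse if it has at most $2\eta d$ nonzero entries. If $\eta=1$, every $\xi$ is sparse. Otherwise Chernoff's bound gives $\mathbb P_0(\xi\text{ is not sparse})\le e^{-\eta d/3}\le e^{-9t/\eta}$. So the sparse points of the half-space $\{S\ge0\}$ have $\mathbb P_0$-probability at least $e^{-9t/\eta}$.

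By the Sauer--Shelah lemma, half-spaces cut out at most $(3^d+1)^{d+1}<e^{3d^2}$ subsets of $\{0,\pm1\}^d$. Draw $\lceil3d^2e^{9t/\eta}\rceil$ samples from $\mathbb P_0$ and keep the sparse ones. By a union bound, with positive probability they meet the half-space $\{S\ge0\}$ for all $v$ and $\phi$ simultaneously. Then no hyperplane strictly separates any such $v$ from their convex hull.
\end{proof}

\begin{lemma}\label{lem:count}
Let $X_1,\dots,X_L$ be i.i.d.\ copies of a random vector $X\in[-1,1]^{nB}$, and let $I$ be an independent uniform index. Let $\Phi$ take at most $K$ values. Any estimator $\hat x$ based on $X_1,\dots,X_L$, on $\Phi(X_I)$ and on independent randomness satisfies
\[
\E\|\hat x-X_I\|^2\ge\E\|X-\E[X\mid\Phi(X)]\|^2-nBK/L .
\]
\end{lemma}

\begin{proof}
Draw $I'$ uniformly from $\{l:\Phi(X_l)=\Phi(X_I)\}$. Given the estimator's data, $I$ and $I'$ are i.i.d., so the risk is at least $\frac12\E\|X_I-X_{I'}\|^2$. Now condition on $I$, $I'$ and all the values $\Phi(X_l)$. If $I\ne I'$, then $X_I$ and $X_{I'}$ are independent draws from the law of $X$ given $\Phi(X)=\Phi(X_I)$. Half their mean squared distance is the total variance of that law, which is at most $nB$. Finally, $\Pr(I=I')\le K/L$.
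\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: the prior.} Let $\Gamma$ be the orthogonal projection onto $\mathcal Z$, which subtracts the mean over frames at each pixel. Set
\[
\varepsilon=\frac1{4\sqrt\Lambda},\qquad\eta=\frac{\varepsilon^2}{128},\qquad t=\frac{6000R_0}{\varepsilon^2},\qquad\rho=\frac1{17}.
\]
Apply Lemma~\ref{lem:poly} with this $t$ three times. With sparsity parameter $1$ it gives sets $\mathcal W\subset\R^n$ and $\mathcal U\subset\R^m$. With sparsity parameter $\eta$ it gives $\Xi\subset\R^{nB}$. The last application requires $nB\ge27t/\eta^2$, which holds for $B\ge B_0(\Lambda)$ because $R_0\le n$. We also take $B_0\ge25$. The decoys are
\[
\Dc=\{\rho\,\Gamma(\varepsilon\,w\otimes u+8\xi):w\in\mathcal W,\ u\in\mathcal U,\ \xi\in\Xi\}.
\]
They lie in $\mathcal Z\cap[-1,1]^{nB}$. Since $8\sqrt{2\eta}=\varepsilon$, each $q\in\Dc$ satisfies
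\begin{equation}\label{eq:decoynorm}
\Lambda\|q\|^2\le4\Lambda\rho^2\varepsilon^2nB=\rho^2nB/4 .
\end{equation}

Let $\pi$ be the equal-weight mixture of three distributions:
\begin{itemize}
\item the uniform distribution on $\Dc$;
\item the empirical distribution of $L_1=\lceil e^{2R_0}|\Dc|\rceil$ independent copies of $\rho\Gamma g$, with $g$ uniform on $\{\pm1\}^{nB}$;
\item the empirical distribution of $L_2=\lceil8\cdot2^{10R_0}\rceil$ independent copies of $\mathbf 1\otimes u$, with $u$ uniform on $\{\pm1\}^m$.
\end{itemize}
Since $R_0\ge\ln(nB)$, the support of $\pi$ has at most $e^{C_1R_0}$ points.

\emph{Step 2: masks satisfying (R2).} With probability $1/3$ the signal comes from the third component. Let $\Phi$ record the signs of $u$ on the open elements. It determines $y$ and takes at most $2^{10R_0}$ values. Given $\Phi$, each closed voxel still has variance $1$. By Lemma~\ref{lem:count}, the normalized error is at least $\frac13(\frac14-\frac18)=\frac1{24}$, even if the decoder knows $\pi$.

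In Steps 3--6 the mask satisfies (R1). We condition on the event, of probability $1/3$, that the signal comes from the second component. By symmetry we may take it to be the first of the $L_1$ copies, and write $x^*=\rho\Gamma g$.

\emph{Step 3: a run that never sees the signal.} Divide the voxels of each pixel into two groups, open and closed. Let $\bar g$ be obtained from $g$ by averaging within each nonempty group, and let $f=g-\bar g$. Then
\begin{equation}\label{eq:split}
x^*=\rho(\Gamma\bar g+f),\qquad Hf=0,\qquad\|x^*\|^2\ge\rho^2\|f\|^2=\rho^2(nB-\|\bar g\|^2).
\end{equation}
In particular, $\bar g$ determines $y$.

Let $\pi'$ be $\pi$ with the mass $1/(3L_1)$ at $x^*$ removed and the rest renormalized. It is independent of $g$. In the \emph{shadow run}, the decoder receives the true $y$, but its calls are answered using $\pi'$. Let $\Fc$ be generated by $\bar g$, $\pi'$ and the independent randomness used in this run. The calls, the answers and the output $\hat x'$ of the shadow run are all $\Fc$-measurable.

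Given $\Fc$, the signs of $g$ are uniformly permuted within each group, independently across groups. They are therefore negatively associated~\cite{jp}. In particular, for nonnegative functions of distinct coordinates that are all increasing or all decreasing, the expectation of the product is at most the product of the expectations. Split an $\Fc$-measurable vector $\phi$ into its positive and negative parts. Cauchy--Schwarz and Hoeffding's lemma then give
\begin{equation}\label{eq:subg}
\E[e^{\ip{\phi,f}}\mid\Fc]\le e^{\|\phi\|^2},
\qquad\text{and hence}\qquad
\E[\ip{\phi,f}^2\mid\Fc]\le2\|\phi\|^2 .
\end{equation}

\emph{Step 4: the visible part of the signal is nearly a product.} Put $a=\sqrt{R_0/(pm)}\le1$, so that
\begin{equation}\label{eq:a}
a^2pB=n/R_0 .
\end{equation}
Call pixel $j$ \emph{balanced} if $\min(k_j,B-k_j)\ge pB/2$. At such a pixel, let $\omega_j$ be the open average of $g$ minus the closed average. Then $\bar g_{jb}-\omega_jM_{\iota(j,b)}$ does not depend on $b$. Call a balanced pixel \emph{ordinary} if $|\omega_j|\le\varepsilon a/4$.

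Define $u^*=aM/2$. Let $w^*_j=2\omega_j/(\varepsilon a)$ at ordinary pixels and $w^*_j=0$ elsewhere. Let $h$ vanish at ordinary pixels and equal $\bar g$ elsewhere. Then
\begin{equation}\label{eq:product}
\Gamma\bar g=\Gamma(\varepsilon\,w^*\otimes u^*+h),\qquad
\|w^*\|_\infty,\|u^*\|_\infty\le\tfrac12,\qquad\|h\|_\infty\le1 .
\end{equation}
By (R1), $\|u^*\|^2\le R_0/2$.

At a balanced pixel, $\E\omega_j^2=1/k_j+1/(B-k_j)\le4/(pB)$. With \eqref{eq:a}, this gives $\E\|w^*\|^2\le16R_0/\varepsilon^2$.

To bound $h$, let $Y_j=\sum_b\bar g_{jb}^2$. This is a sum of at most two squares of independent normalized Rademacher sums, so $\E Y_j\le2$ and $\E Y_j^2\le8$. At a balanced pixel, Cauchy--Schwarz gives $\omega_j^2\le4Y_j/(pB)$. A balanced pixel that is not ordinary therefore has $Y_j>\varepsilon^2n/(64R_0)$. At most $40R_0$ pixels are unbalanced, so
\[
\E\|h\|^2\le2\cdot40R_0+n\cdot8\cdot\frac{64R_0}{\varepsilon^2n}.
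\]
Altogether, $\E(\|w^*\|^2+\|h\|^2)\le600R_0/\varepsilon^2$. The $\Fc$-measurable event
\[
\mathcal G=\{\|w^*\|^2+\|h\|^2\le t\}
\]
thus has probability at least $9/10$. On $\mathcal G$ we have $w^*\in\mathrm{conv}\,\mathcal W$ and $u^*\in\mathrm{conv}\,\mathcal U$.

\emph{Step 5: a decoy is closer than the signal.} Let $(c,G)$ be $\Fc$-measurable, with $G$ admissible. We claim that on $\mathcal G$, except with conditional probability $e^{-2R_0}$,
\begin{equation}\label{eq:claim}
\|x^*\|^2\ge\rho^2nB/2\quad\Longrightarrow\quad\min_{q\in\Dc}\|q-c\|_G<\|x^*-c\|_G .
\end{equation}

Put $\phi=\Gamma Gc$. Let $v$ maximize $\ip{\phi,v}$ subject to $\|v\|_\infty\le1$ and $\|v\|^2\le R_0$. By convex duality there is an $\Fc$-measurable decomposition $\phi=\phi_1+\phi_2$ with
\[
\ip{\phi,v}=\sqrt{R_0}\,\|\phi_1\|+\|\phi_2\|_1 .
\]
This is the splitting used for Rademacher sums in~\cite{ms}. We always have $\ip{\phi_2,f}\le2\|\phi_2\|_1$. By \eqref{eq:subg}, $\ip{\phi_1,f}\le3\sqrt{R_0}\|\phi_1\|$ except with conditional probability $e^{-9R_0/4}$. Outside this exceptional event, $\ip{\phi,f}\le3\ip{\phi,v}$. Then \eqref{eq:split} and \eqref{eq:product} give
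\[
\ip{Gc,x^*}\le\ip{Gc,\ \rho\Gamma(\varepsilon\,w^*\otimes u^*+h+3v)} .
\]
The vector $(h+3v)/8$ has entries at most $1/2$ in absolute value and squared norm at most $t$, so it lies in $\mathrm{conv}\,\Xi$. Since $\otimes$ is bilinear, $\rho\Gamma(\varepsilon w^*\otimes u^*+h+3v)$ lies in $\mathrm{conv}\,\Dc$. Hence some $q\in\Dc$ satisfies $\ip{Gc,q}\ge\ip{Gc,x^*}$.

Both $q$ and $x^*$ belong to $\mathcal Z$. If $\|x^*\|^2\ge\rho^2nB/2$, then \eqref{eq:decoynorm} and admissibility give $\|q\|_G<\|x^*\|_G$. Expanding the two squared distances proves \eqref{eq:claim}.

\emph{Step 6: the real run agrees with the shadow run.} Attach an $\Fc$-measurable pair $(c,G)$ to each call of the shadow run. For calls (a) and (b), use the pair supplied by the decoder. For call (c), use $(c_\lambda,\Omega)$ from \eqref{eq:expand}, where $\lambda$ is a minimizer for the support of $\pi'$. Suppose that some decoy is strictly closer to $c$ than $x^*$ is, and restore the mass at $x^*$.
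\begin{itemize}
\item In call (a), the set of nearest codewords is unchanged.
\item In call (b), the restored mass has posterior probability at most $|\Dc|/L_1\le e^{-2R_0}$. The real answer can be coupled to equal the shadow answer except with this probability.
\item In call (c), $\lambda$ is still supported on codewords nearest to $c_\lambda$. By \eqref{eq:expand} it remains a minimizer, so the answer is unchanged.
\end{itemize}
As long as all answers agree, the two runs make the same calls.

Let $e$ be an $\Fc$-measurable unit vector of which $\hat x'-\rho\Gamma\bar g$ is a multiple. By \eqref{eq:split},
\[
\|\hat x'-x^*\|^2\ge\rho^2\big(nB-\|\bar g\|^2-\ip{e,f}^2\big).
\]
We have $\E(\|\bar g\|^2+\ip{e,f}^2)\le2n+2\le4n$. By Markov's inequality, except with probability $8/B$, both $\|\hat x'-x^*\|^2$ and $\|x^*\|^2$ are at least $\rho^2nB/2$.

Now take a union bound over the at most $e^{R_0}$ calls. With probability at least
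\[
1-\frac1{10}-\frac8B-2e^{-R_0}\ge\frac9{10}-\frac{10}B\ge\frac12,
\]
the real output equals $\hat x'$ and has squared error at least $\rho^2nB/2$. The expected normalized error is therefore at least $\frac13\cdot\frac12\cdot\frac{\rho^2}2>\frac1{4000}$.

\emph{Step 7: Bernoulli masks.} It suffices to show that the mask is regular with probability at least $1/5$.

Suppose that $R_0/m\le p\le1/2$. An unbalanced pixel has $|k_j-pB|>pB/2$. By Chebyshev's inequality, this has probability at most $4/(pB)\le4R_0/n$. By Markov's inequality, (R1) fails with probability at most $\frac12+\frac1{10}$.

Suppose instead that $p<R_0/m$ and $p\le1/2$. By Markov's inequality, (R2) fails with probability at most $\frac1{10}+\frac23<\frac45$. \hfill$\square$

\subsection{A restricted inequality for mixtures of codewords}

In this subsection the mask is Bernoulli$(1/2)$ and $A=2H$.

\begin{lemma}\label{lem:conc}
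There is an absolute constant $C_0$ such that the following holds with probability at least $1-e^{-R}$. For every $s\ge1$ and all $q_0,\dots,q_s\in\Qc$, the vector $e=\frac1s\sum_{l=1}^sq_l-q_0$ satisfies
\begin{align}
\tfrac12\|e\|_\Omega^2-C_0B\Delta sR\ \le\ \|Ae\|^2&\le2\|e\|_\Omega^2+C_0B\Delta sR,\label{eq:two}\\
\|Ae\|^2&\ge\tfrac14\|e\|^2-C_0B\kappa sR.\label{eq:one}
\end{align}
\end{lemma}

\begin{proof}
The vector $\sigma=2M-\mathbf 1$ has independent uniform signs. Talagrand's inequality~\cite{talagrand} states that a convex $1$-Lipschitz function of $\sigma$ deviates from its median by more than $u$ with probability at most $4e^{-u^2/16}$. It follows that, for any matrix $E$, vector $h$ and $\tau\ge1$,
\begin{equation}\label{eq:tal}
\Big|\,\|h+E\sigma\|-\big(\|h\|^2+\|E\|_F^2\big)^{1/2}\Big|\le C\|E\|\sqrt\tau
\end{equation}
with probability at least $1-e^{-\tau}$.

Fix $e$ with $\|e\|_\infty\le2$. Let $E$ be the $n\times m$ matrix with $E_{j,\iota(j,b)}=e_{jb}$ and zeros elsewhere. Then
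\[
Ae=E\mathbf 1+E\sigma,\qquad\|E\mathbf 1\|^2+\|E\|_F^2=\|e\|_\Omega^2 .
\]
The Schur test gives $\|E\|^2\le4B\Delta$. So \eqref{eq:tal} yields $\big|\|Ae\|-\|e\|_\Omega\big|\le C\sqrt{B\Delta\tau}$ with probability at least $1-e^{-\tau}$.

For a lower bound alone, we may discard the large singular values of $E$. Summing over quadruples with $j,j'\sim i,i'$,
\[
\mathrm{tr}\,(EE^\top)^2=\sum E_{ji}E_{j'i}E_{j'i'}E_{ji'}\le2\sum\big(E_{ji}^2+E_{j'i'}^2\big)\le4\kappa B\|e\|^2 .
\]
Hence the squared singular values that exceed $8\kappa B$ sum to at most $\|e\|^2/2$. Let $\Pi$ project onto the remaining left singular vectors. Then $\|\Pi E\|^2\le8\kappa B$ and $\|\Pi E\|_F^2\ge\|e\|^2/2$. By \eqref{eq:tal}, with probability at least $1-e^{-\tau}$,
\[
\|Ae\|\ge\|\Pi Ae\|\ge\|e\|/\sqrt2-C\sqrt{\kappa B\tau}.
\]

Take $\tau=4sR$ and square these inequalities. The total failure probability is at most $\sum_{s\ge1}2e^{(s+1)R-4sR}\le e^{-R}$.
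\end{proof}

The upper bound in \eqref{eq:two} costs $\Delta$, whereas the lower bound \eqref{eq:one} costs only $\kappa$. The next lemma obtains their geometric mean.

\begin{lemma}\label{lem:mix}
Let $\theta$ be as in Theorem~\ref{thm:upper}. On the event of Lemma~\ref{lem:conc}, for every probability vector $\lambda$ on $\Qc$ and every $q_0\in\Qc$, the vector $e=v_\lambda-q_0$ satisfies
\[
\tfrac12\|Pe\|^2+\theta\big(V_\lambda-\|e\|_\Omega^2\big)\ge\frac{\|e\|^2}{288B}-2C_0\sqrt{\kappa\Delta}\,R .
\]
\end{lemma}

\begin{proof}
Fix the mask. Draw $q_1,q_2,\dots$ independently from $\lambda$, and let $\bar q$ be the average of the first $s$ draws. By \eqref{eq:two} with $s=1$,
\[
\E\|A(q_1-v_\lambda)\|^2=\tfrac12\E\|A(q_1-q_2)\|^2\le2V_\lambda+C_0B\Delta R .
\]
Therefore
\[
\E\|A(\bar q-q_0)\|^2\le\|Ae\|^2+\frac{2V_\lambda+C_0B\Delta R}{s}.
\]
We bound the left side from below in two ways, using Jensen's inequality each time. The lower bound in \eqref{eq:two} with $s=8$ gives
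\begin{equation}\label{eq:m1}
\|Ae\|^2+\tfrac14V_\lambda\ge\tfrac12\|e\|_\Omega^2-9C_0B\Delta R .
\end{equation}
Inequality \eqref{eq:one} with $s=s_*=\lceil\sqrt{\Delta/\kappa}\,\rceil\le2\sqrt{\Delta/\kappa}$ gives
\begin{equation}\label{eq:m2}
\|Ae\|^2+\frac2{s_*}V_\lambda\ge\tfrac14\|e\|^2-3C_0B\sqrt{\kappa\Delta}\,R .
\end{equation}
Add $8/s_*$ times \eqref{eq:m1} to \eqref{eq:m2}. Since $HH^\top\preceq BI$, we have $\|Ae\|^2\le4B\|Pe\|^2$, and so
\[
36B\|Pe\|^2+\frac4{s_*}\big(V_\lambda-\|e\|_\Omega^2\big)\ge\tfrac14\|e\|^2-75C_0B\sqrt{\kappa\Delta}\,R .
\]
Divide by $72B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Work on the event of Lemma~\ref{lem:conc}, and let $q_0$ be a codeword nearest to $x^*$.

(i) Put $e_k=v^{(k)}-q_0$ and $\nu=H^\dagger(y-Hq_0)$. Then $P\nu=\nu$ and $x^{(k+1)}-q_0=(I-P)e_k+\nu$. It follows that
\[
\|x^{(k+1)}-q_0\|^2\le\|e_k\|^2+\|\nu\|^2
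\]
and
\[
\|x^{(k+1)}-v^{(k+1)}\|^2\ge\|\nu-Pe_{k+1}\|^2\ge\tfrac12\|Pe_{k+1}\|^2-\|\nu\|^2 .
\]
Let $\lambda$ be a minimizer in \eqref{eq:relaxed} at $x^{(k+1)}$. Apply \eqref{eq:expand} with $\lambda'$ the point mass at $q_0$. The sum in \eqref{eq:expand} is nonnegative, so
\begin{equation}\label{eq:three}
\|x^{(k+1)}-q_0\|^2\ge\|x^{(k+1)}-v^{(k+1)}\|^2+\theta V_\lambda+\|e_{k+1}\|^2-\theta\|e_{k+1}\|_\Omega^2 .
\end{equation}
Combining these three inequalities with Lemma~\ref{lem:mix} gives
\[
\Big(1+\frac1{288B}\Big)\|e_{k+1}\|^2\le\|e_k\|^2+2\|\nu\|^2+2C_0\sqrt{\kappa\Delta}\,R .
\]
By induction,
\[
\|e_k\|^2\le e^{-k/(289B)}\|e_0\|^2+576B\big(\|\nu\|^2+C_0\sqrt{\kappa\Delta}\,R\big).
\]
Finally, $\|x^*-q_0\|^2=nB\delta^2$ and $\|\nu\|^2\le2nB\delta^2+2\|H^\dagger z\|^2$. This proves (i).

(ii) By minimality, $\|H(\hat q-q_0)\|\le2\|y-Hq_0\|$. Inequality \eqref{eq:one} with $s=1$ gives
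\[
\|\hat q-q_0\|^2\le64\|y-Hq_0\|^2+4C_0B\kappa R .
\]
Since $\|y-Hq_0\|^2\le2nB^2\delta^2+2\|z\|^2$, (ii) follows. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:sharp}}

For the upper bounds, apply Theorem~\ref{thm:upper} to the support of $\pi$, with $\kappa\le2$, $v^{(0)}=0$ and $k=\lceil289B\ln n\rceil$. Both estimates lie in $[-1,1]^{nB}$, so the exceptional event adds at most $4e^{-R}\le4/n$ to the error.

For the lower bound, take a square window of side $\ell=\lfloor(c_3\sqrt\Delta\,R)^{1/2}\rfloor$, where $c_3=\min\{1,1/(3C_1)\}$. The window fits in the sensor, and $\ell\ge\Delta$ if $C_2$ is large. It sees between $\ell^2$ and $8\ell^2$ elements of each mask. The value $R_0'$ of $R_0$ for the wiring of this window therefore satisfies
\[
c_3R/4\le\ell^2/\sqrt\Delta\le R_0'\le3\ell^2/\sqrt\Delta\le R/C_1 .
\]
In particular, $R_0'\ge\ln(nB)$ if $C_2$ is large.

Take the prior of Theorem~\ref{thm:lower} on the window and extend its codewords by zero. For such codewords, $\|q-c\|_G^2$ equals $\|q-c'\|_{G'}^2$ up to a constant, for a suitable $c'$. Here $G'$ is the principal submatrix of $G$ on the window, which is again admissible. The relaxed projection depends only on the part of its input inside the window. So every call can be simulated by one call on the window.

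If $c_2\le c_3/4$, then $T\le e^{R_0'}$. Theorem~\ref{thm:lower} now gives
\[
\mathcal E(R,T)\ge\frac{\ell^2}{20000\,n}\ge\frac{c_3}{80000}\cdot\frac{\sqrt\Delta\,R}{n}.
\]
Take $c_2=c_3/80000$. \hfill$\square$

\begin{remark}
The upper bound can be reached with ordinary projections. By \eqref{eq:expand}, a Frank--Wolfe step for \eqref{eq:relaxed} is one call of type (a) with $G=\Omega$. The curvature constant of $F$ is at most $8nB$, so $O(nB)$ steps produce a duality gap of at most $1$~\cite{jaggi}. This weakens \eqref{eq:three} by an additive $1$, which changes only the constant in Theorem~\ref{thm:upper}(i).
\end{remark}

\begin{remark}\label{rem:straight}
For straight motion, with $B\ge4$ and a sensor of side at least $B$, every decoder already fails at $R=O(n\ln B/B)$, for every binary mask. Put $d=\lfloor B/2\rfloor$, and cover at least half of the pixels by disjoint horizontal runs of length $d$. For each run, choose $d$ elements that all its pixels see, and give them independent random signs. Let $X$ equal these signs on the corresponding voxels of the run, and zero elsewhere. On each run the measurement is one repeated number, so $y$ takes at most $K=(d+1)^{n/d}$ values. The expected total variance of $X$ given $y$ is at least $n(d-1)/2\ge nB/10$. Lemma~\ref{lem:count} with $L=\lceil20K\rceil$ gives normalized error at least $1/20$.
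\end{remark}

\section{Conclusions}

For Bernoulli$(1/2)$ masks with Sidon shifts, reusing each mask $\Delta$ times leaves the guarantee for exhaustive search unchanged, but multiplies the minimax error of black-box denoiser-based decoding by order $\sqrt\Delta$. Dual variables, noise schedules and well-conditioned changes of metric cannot remove this loss, and the plain GAP-net iteration matches it.

These are worst-case statements with large constants, and the hard priors are built for the purpose, so they do not predict the error on natural scenes. The lower bound does not cover gray-valued masks or binary masks that are not regular. It also does not cover denoisers trained end to end on the back-projections of a particular camera, which could learn to ignore the decoys. Whether such training can close the gap with networks of moderate size remains open.

\begin{thebibliography}{99}
\bibitem{cacti} P. Llull et al., ``Coded aperture compressive temporal imaging,'' \emph{Opt. Express}, vol. 21, 2013.
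\bibitem{cassi} A. Wagadarikar, R. John, R. Willett and D. Brady, ``Single disperser design for coded aperture snapshot spectral imaging,'' \emph{Appl. Opt.}, vol. 47, 2008.
\bibitem{pnp} S. Venkatakrishnan, C. Bouman and B. Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{IEEE GlobalSIP}, 2013.
\bibitem{pnpsci} X. Yuan, Y. Liu, J. Suo and Q. Dai, ``Plug-and-play algorithms for large-scale snapshot compressive imaging,'' in \emph{CVPR}, 2020.
\bibitem{gapnet} Z. Meng, S. Jalali and X. Yuan, ``GAP-net for snapshot compressive imaging,'' arXiv:2012.08364, 2020.
\bibitem{gap} X. Liao, H. Li and L. Carin, ``Generalized alternating projection for weighted-$\ell_{2,1}$ minimization with applications to model-based compressive sensing,'' \emph{SIAM J. Imaging Sci.}, vol. 7, 2014.
\bibitem{jy} S. Jalali and X. Yuan, ``Snapshot compressed sensing: performance bounds and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
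\bibitem{zj} M. Zhao and S. Jalali, ``Theoretical characterization of effect of masks in snapshot compressive imaging,'' arXiv:2501.06653, 2025.
\bibitem{aa} H. Arguello and G. Arce, ``Restricted isometry property in coded aperture compressive spectral imaging,'' in \emph{IEEE Statistical Signal Processing Workshop}, 2012.
\bibitem{gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun, ``Diffusion posterior sampling is computationally intractable,'' in \emph{ICML}, 2024.
\bibitem{bh} J. Bruna and J. Han, ``Posterior sampling with denoising oracles via tilted transport,'' arXiv:2407.00745, 2024.
\bibitem{xp} Z. Xun and E. Price, ``Query lower bounds for diffusion sampling,'' arXiv:2604.10857, 2026.
\bibitem{damp} C. Metzler, A. Maleki and R. Baraniuk, ``From denoising to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{carlsson} M. Carlsson, ``On convex envelopes and regularization of non-convex functionals without moving global minima,'' \emph{J. Optim. Theory Appl.}, vol. 183, 2019.
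\bibitem{lb} H. Liu and R. F. Barber, ``Between hard and soft thresholding: optimal iterative thresholding algorithms,'' \emph{Inf. Inference}, vol. 9, 2020.
\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{oliveira} R. I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probab. Theory Related Fields}, vol. 166, 2016; extended version arXiv:1312.2903.
\bibitem{bdwy} B. Barak, Z. Dvir, A. Wigderson and A. Yehudayoff, ``Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes,'' in \emph{STOC}, 2011.
\bibitem{golay} M. Golay, ``Point arrays having compact, nonredundant autocorrelations,'' \emph{J. Opt. Soc. Amer.}, vol. 61, 1971.
\bibitem{gh} A. Giannopoulos and M. Hartzoulaki, ``Random spaces generated by vertices of the cube,'' \emph{Discrete Comput. Geom.}, vol. 28, 2002.
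\bibitem{lprt} A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann, ``Smallest singular value of random matrices and geometry of random polytopes,'' \emph{Adv. Math.}, vol. 195, 2005.
\bibitem{jp} K. Joag-Dev and F. Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, vol. 11, 1983.
\bibitem{ms} S. Montgomery-Smith, ``The distribution of Rademacher sums,'' \emph{Proc. Amer. Math. Soc.}, vol. 109, 1990.
\bibitem{talagrand} M. Talagrand, ``A new look at independence,'' \emph{Ann. Probab.}, vol. 24, 1996.
\bibitem{jaggi} M. Jaggi, ``Revisiting Frank--Wolfe: projection-free sparse convex optimization,'' in \emph{ICML}, 2013.
\end{thebibliography}

\end{document}
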